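\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{The Exact Sample Size Threshold for Block-Coordinate Descent\\
in Cyclic Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

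\begin{abstract}
Linear structural equation models with feedback cycles and correlated
errors can be fitted by a block-coordinate descent algorithm with
closed-form updates. Assuming at least as many observations as
variables, Drton, Fox and Wang showed that all iterations are
generically well-defined if and only if the path diagram satisfies a
condition on half-collider paths. We solve this problem at every sample
size. All iterations are generically well-defined if and only if their
condition holds and the sample size exceeds the largest number of
arrowheads at a node. We also treat the graphs that violate the
condition. For these, holding suitable error covariances fixed makes the
updates generically unique without lowering the likelihood attained in
any block problem. The exact number of observations required is again
given by a graphical formula that can be evaluated in polynomial time.
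\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear structural equation model (SEM) expresses each of several
observed variables as a linear function of the others and an error term
\citep{bollen}. The model is specified by a mixed graph $G$, whose
vertex set $V$ indexes the variables. Directed edges indicate direct
effects and may form feedback cycles. Bi-directed edges indicate
correlated errors. When the graph is sparse, the model is a natural
candidate for data with fewer observations than variables.

Our subject is the block-coordinate descent (BCD) algorithm that
\citet{dfw} introduced for maximizing the Gaussian likelihood of such a
model. It extends the methods of \citet{cdr} and \citet{der} to cyclic
graphs and has been used for structure learning \citep{amendola}. Each
step maximizes over the parameters attached to the arrowheads at one
node. The algorithm is \emph{well-defined} if each of these problems has
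a unique solution in the parameter space. Theorem~3 of \citet{dfw}
characterizes, in terms of half-collider paths, the graphs for which
this holds for generic data and starting values. The theorem assumes
that the sample size $N$ is at least $|V|$.

Later, \citet{dfkp} determined the sample size at which the likelihood
becomes bounded. For centered variables, this \emph{maximum likelihood
threshold} is
\begin{equation}
\label{eq:mlt}
\mathrm{mlt}_0(G)=\max_C |C\cup\pa(C)|,
\end{equation}
where $C$ ranges over the connected components of the bi-directed part
of $G$ and $\pa(C)$ is the set of parents of nodes in $C$. They also ran
BCD with 100 variables and as few as 15 observations. Boundedness,
however, implies neither existence nor uniqueness of the block updates.
\citet{hl} discuss related difficulties that singular sample covariance
matrices cause for coordinate descent in undirected graphical models. To
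our knowledge, the characterization of well-defined BCD iterations has
not been extended to $N<|V|$.

We show that the assumption $N\ge|V|$ can be replaced by
\begin{equation}
\label{eq:threshold}
N\;\ge\;1+\max_{i\in V}\big(|\pa(i)|+|\sib(i)|\big),
\end{equation}
where $\pa(i)$ and $\sib(i)$ are the parents and the bi-directed
neighbors of $i$. The bound is exact for each graph. Below it, the first
pass through the nodes fails for all data and starting values. For
graphs of bounded degree the right-hand side of \eqref{eq:threshold} is
bounded, whereas \eqref{eq:mlt} can equal $|V|$.

Our second contribution removes the condition on the graph. For any
mixed graph, we identify error covariances that can be held fixed in a
block problem at no cost in likelihood. The resulting algorithm is
generically well-defined exactly when
$N\ge 1+\max_i(|\pa(i)|+h_i)$. Here $h_i\le|\sib(i)|$ is the size of a
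largest system of half-collider paths of the kind considered by
\citet{dfw}.

For a single update at generic parameters, these bounds come from
counting covariates. The difficulty is that later updates take place at
parameters computed from the data, and these are not generic.
\citet{dfw} observed that, by rationality of the updates, it suffices to
exhibit one successful run. They obtained one by letting the sample
covariance matrix lie in the model, so that the algorithm stays at a
fixed point. We use their reduction to a single run, but under
\eqref{eq:threshold} a suitable fixed point need not exist for any data
(Example~\ref{ex:star}). Instead, we let the data and the error
covariance matrix degenerate together. After rescaling, the iterations
converge to those of a simpler algorithm. Finitely many such limits lead
to algorithms that do have suitable fixed points.

Section~\ref{sec:sem} sets up notation, and Section~\ref{sec:bcd} treats
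a single update for data of arbitrary rank. The main results are in
Section~\ref{sec:main}. Examples follow in Section~\ref{sec:examples}
and a discussion in Section~\ref{sec:discussion}. Three lemmas are
proved in the appendix.

\section{Linear structural equation models}
\label{sec:sem}

\subsection{Basics}

Let $G=(V,E_\to,E_\bi)$ be a mixed graph without self-loops. Directed
cycles are allowed, and two nodes may be joined by edges of several
kinds. Put $\pa(i)=\{p:p\to i\in E_\to\}$ and
$\sib(i)=\{j:i\bi j\in E_\bi\}$. Let $\mathbf B(G)$ be the set of real
matrices $B=(\beta_{ip})$ with $I-B$ invertible and $\beta_{ip}=0$ for
$p\notin\pa(i)$. Let $\mathbf\Omega(G)$ be the set of positive definite
matrices $\Omega=(\omega_{ij})$ with $\omega_{ij}=0$ for
$j\notin\sib(i)\cup\{i\}$. The model consists of the centered normal
distributions with covariance matrix
\[
\Sigma=(I-B)^{-1}\Omega(I-B)^{-T},\qquad
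(B,\Omega)\in\mathbf B(G)\times\mathbf\Omega(G).
\]
We abbreviate $V\setminus\{i\}$ to $-i$ and write $\Omega_{-i,-i}^{-1}$
for $(\Omega_{-i,-i})^{-1}$. A \emph{district} is the vertex set of a
connected component of $(V,E_\bi)$. The parameters of a district $C$ are
$\theta_C=\big((\beta_{ip})_{i\in C,\,p\in\pa(i)},\Omega_{C,C}\big)$.
A property is \emph{generic} if it holds outside a Lebesgue null set. We
use freely that the zero set of a nonzero polynomial is a null set
\citep{okamoto}.

\subsection{Likelihood inference}

Let $Y\in\R^{V\times N}$ be a data matrix of any rank. Up to constants,
the log-likelihood function is
\[
\ell_{G,Y}(B,\Omega)=\log\det\Sigma^{-1}-\tfrac1N\tr(\Sigma^{-1}YY^T).
\]
We regard a row vector $x\in\R^V$ as a linear form in the variables. Its
observed values are $xY\in\R^N$. Define the positive semidefinite form
$\langle x,x'\rangle_Y=\frac1N(xY)(x'Y)^T$, with seminorm $\|x\|_Y$.
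Let $e_j$, $j\in V$, be the canonical basis vectors, and set
\begin{equation}
\label{eq:forms}
\begin{aligned}
\epsilon_i&=e_i-\sum_{p\in\pa(i)}\beta_{ip}e_p, &\qquad
z^i_j&=\sum_{k\ne i}(\Omega_{-i,-i}^{-1})_{jk}\,\epsilon_k,\\
r_i&=\epsilon_i-\sum_{j\in\sib(i)}\omega_{ij}z^i_j, &
\sigma_i&=\omega_{ii}-\Omega_{i,-i}\Omega_{-i,-i}^{-1}\Omega_{-i,i}.
\end{aligned}
\end{equation}
Thus $\epsilon_i$ is the $i$-th row of $I-B$, and the vectors $z^i_jY$
are the pseudo-variables of \citet{der}. The form $r_i$ is the residual
of the $i$-th error given the other errors, and $\sigma_i$ is its
variance. Block inversion gives
\begin{equation}
\label{eq:precision}
\Sigma^{-1}=(I-B)_{-i}^T\,\Omega_{-i,-i}^{-1}\,(I-B)_{-i}
+\sigma_i^{-1}r_i^Tr_i .
\end{equation}

For distinct nodes $i,j$ in a district $C$, the quantities in
\eqref{eq:forms} depend only on $\theta_C$. If $M$ is the adjugate of
$\Omega_{C,C}$, then
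\begin{equation}
\label{eq:adj}
\sigma_i=\frac{\det\Omega_{C,C}}{M_{ii}},\qquad
r_i=\sum_{k\in C}\frac{M_{ik}}{M_{ii}}\,\epsilon_k,\qquad
r_j=\frac{M_{ij}}{M_{jj}}\,r_i+\sigma_jz^i_j .
\end{equation}
The last identity follows from
$\Omega_{-i,-i}^{-1}=K_{-i,-i}-K_{-i,i}K_{i,-i}/K_{ii}$, where
$K=\Omega^{-1}$. The first two also hold for $C=\{i\}$, with $M=1$.

\section{Block-coordinate descent for data of arbitrary rank}
\label{sec:bcd}

\subsection{Algorithm overview}

A \emph{block} at node $i$ is a triple $b=(i,P,T)$ with
$P\subseteq\pa(i)$ and $T\subseteq\sib(i)$. Its size is $m_b=|P|+|T|$.
The update problem for $b$ is to maximize $\ell_{G,Y}$ within
$\mathbf B(G)\times\mathbf\Omega(G)$ by varying $\omega_{ii}$ and the
\emph{edge coefficients} $\beta_{ip}$, $p\in P$, and
$\omega_{ij}=\omega_{ji}$, $j\in T$. All other parameters keep their
current values. A solution is thus feasible by definition. The BCD
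algorithm of \citet{dfw} cycles through the \emph{full blocks}
$(i,\pa(i),\sib(i))$.

\subsection{Block update problem}

Fix the current parameters and a block $b=(i,P,T)$ of size $m$. Put
$x_0=r_i$, and let $x_1,\dots,x_m$ list the \emph{covariates} $e_p$,
$p\in P$, and $z^i_j$, $j\in T$. Define
\[
X_b=\linspan(x_1,\dots,x_m),\qquad U_b=\linspan(x_0,x_1,\dots,x_m).
\]
We call $b$ \emph{nondegenerate} at the current parameters if
$\dim U_b=m+1$. This property does not involve the data. If it holds at
one parameter value, then it holds at generic ones.

Let $c$ be a nonzero linear functional that vanishes on all
$\epsilon_k$, $k\ne i$. It is unique up to scale, and
$c(r_i)=c(\epsilon_i)\ne0$. We call the update \emph{regular} if the
following two conditions hold:
\begin{itemize}
\item[(R1)] The vectors $x_0Y,\dots,x_mY$ are linearly independent.
\item[(R2)] The vector $u\in U_b$ determined by
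$\langle u,x\rangle_Y=c(x)$ for all $x\in U_b$ is not in $X_b$.
\end{itemize}
In that case, let $r^+$ be the multiple of $u$ that lies in $x_0+X_b$.
In coordinates, put $\Gamma=(\langle x_k,x_l\rangle_Y)_{k,l=0}^m$ and
$\gamma=(c(x_0),\dots,c(x_m))^T$. Then (R1) says that $\det\Gamma\ne0$,
(R2) says that $a=\Gamma^{-1}\gamma$ has $a_0\ne0$, and
\begin{equation}
\label{eq:update}
r^+=x_0+\sum_{l=1}^m\frac{a_l}{a_0}\,x_l .
\end{equation}

The next lemma is a version of Theorems~1 and~2 of \citet{dfw} for data
of any rank. The homogeneous form of the problem used in its proof is
familiar from row-wise updates in independent vector analysis
\citep{ono}.

\begin{lemma}
\label{lem:update}
The update problem for $b$ has a unique solution if and only if the
update is regular. The solution subtracts $a_l/a_0$ from the edge
coefficient of $x_l$ and sets $\omega_{ii}$ such that
$\sigma_i=\|r^+\|_Y^2$. The new value of $r_i$ is $r^+$.
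\end{lemma}

\begin{proof}
The covariates and $c$ do not depend on the parameters being varied. For
a candidate solution with residual $\tilde r_i$ and residual variance
$\tilde\sigma_i$, put $w=\tilde\sigma_i^{-1/2}\tilde r_i$. Now
$\det(I-B)$ is a fixed multiple of $c(\tilde r_i)$, and
$\det\Omega=\tilde\sigma_i\det\Omega_{-i,-i}$. By \eqref{eq:precision},
the log-likelihood is therefore a constant plus
\begin{equation}
\label{eq:f}
f(w)=\log c(w)^2-\|w\|_Y^2 .
\end{equation}
Let $\alpha_0=\tilde\sigma_i^{-1/2}$, and let $-\alpha_l/\alpha_0$ be
the change in the edge coefficient of $x_l$. Then
$w=\sum_l\alpha_lx_l$. The candidates correspond bijectively to the
vectors $\alpha\in\R^{m+1}$ with $\alpha_0>0$ and $\gamma^T\alpha\ne0$,
and $f(w)=\log(\gamma^T\alpha)^2-\alpha^T\Gamma\alpha$.

Suppose $\Gamma\eta=0$ for some $\eta\ne0$. Along the line
$\alpha+s\eta$, the objective is either constant or strictly monotone
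near $s=0$. Hence there is no unique maximizer.

Suppose $\Gamma$ is positive definite. By the Cauchy--Schwarz
inequality,
$(\gamma^T\alpha)^2\le(a^T\Gamma a)(\alpha^T\Gamma\alpha)$, with
equality only for multiples of $a$. So the maximizers of $f$ on all of
$U_b$ are exactly $\pm u/\|u\|_Y$. Since $f$ is even and is continuous
at these points, its supremum over $\alpha_0>0$ equals this maximum. The
supremum is attained if and only if $a_0\ne0$, and then at one point
only. That point is the stated solution.
\end{proof}

\subsection{Half-collider paths and reduced blocks}

We recall some definitions from \citet{dfw}. A \emph{half-collider path}
is a path $i_1,\dots,i_k$ with $k\ge1$ whose edges are bi-directed,
except that the first may be $i_1\to i_2$. Its nodes need not be
distinct. Its \emph{bi-directed portion} is $\{i_2,\dots,i_k\}$ if the
first edge is directed, and $\{i_1,\dots,i_k\}$ otherwise.

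Call $T\subseteq\sib(i)$ \emph{linked at $i$} if there are half-collider
paths, one ending at each node of $T$, that avoid $i$, start at distinct
nodes of $V\setminus(\pa(i)\cup\{i\})$, and have pairwise disjoint
bi-directed portions. The graph satisfies the \emph{half-collider
condition} if $\sib(i)$ is linked at $i$ for all $i\in V$. This holds
for simple graphs, that is, graphs with at most one edge between any two
nodes. In our notation, Proposition~2 of \citet{dfw} reads as follows.

\begin{proposition}[Drton, Fox and Wang]
\label{prop:dfw}
The vectors $e_i$, $(e_p)_{p\in\pa(i)}$ and $(z^i_j)_{j\in\sib(i)}$ are
linearly independent for generic $(B,\Omega)$ if and only if $\sib(i)$
is linked at $i$.
\end{proposition}

For each node $i$, fix a linked set $T_i$ of maximum cardinality $h_i$.
We call $(i,\pa(i),T_i)$ the \emph{reduced block} at $i$, and we define
\[
n_i=1+|\pa(i)|+h_i,\qquad n(G)=\max_{i\in V}n_i .
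\]
Under the half-collider condition, reduced and full blocks coincide. We
write $U_i$ for the space $U_b$ of the full block at $i$.

\begin{lemma}
\label{lem:rank}
We have $\dim U_i\le n_i$ at all parameters. The reduced block at $i$ is
nondegenerate at generic parameters.
\end{lemma}

\begin{proof}
For $T\subseteq\sib(i)$, let $G^T$ be obtained from $G$ by deleting the
edges $i\bi j$ with $j\notin T$. The space $U_i$ has a basis that
consists of $e_i$, $(e_p)_{p\in\pa(i)}$ and $(z^i_j)_{j\in T}$ for some
$T$. Setting $\omega_{ij}=0$ for all $j\neq i$ leaves these vectors
unchanged. So they are independent at one parameter value for $G^T$, and
hence at generic ones. By Proposition~\ref{prop:dfw} for $G^T$, the set
$T$ is linked, and so $|T|\le h_i$.

The proposition, applied to $G^{T_i}$, also gives parameters for that
subgraph at which $e_i$, $(e_p)_{p\in\pa(i)}$ and $(z^i_j)_{j\in T_i}$
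are independent. These are parameters for $G$ at which the reduced block
is nondegenerate.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:dfw} for the graphs $G^T$, the sets linked at
$i$ are the independent sets of a linear matroid. Hence $T_i$ can be
found greedily, in polynomial time, with the network flow test from the
proof of Proposition~5 in \citet{dfw}.
\end{remark}

\section{Properties of the algorithm in small samples}
\label{sec:main}

\subsection{Well-defined iterations}

Our basic result says that updates that are possible one at a time are
generically possible in any succession.

\begin{theorem}
\label{thm:blocks}
Let $G$ be a mixed graph, and let $\cB$ be a set of blocks. Suppose that
each $b\in\cB$ has $m_b<N$ and is nondegenerate at some parameter value.
Then for every finite sequence of blocks from $\cB$ there is a nonzero
polynomial $F$ with the following property. If $F(Y,B_0,\Omega_0)\ne0$,
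then all updates along the sequence, started at
$(B_0,\Omega_0)\in\mathbf B(G)\times\mathbf\Omega(G)$, are regular.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We first derive the
sample size thresholds. A \emph{triple} is an element of
$\R^{V\times N}\times\mathbf B(G)\times\mathbf\Omega(G)$.

\begin{theorem}
\label{thm:all}
Let $G$ be any mixed graph.
\begin{enumerate}
\item[(i)] Suppose $N\ge n(G)$. For generic triples $(Y,B_0,\Omega_0)$,
every update in every sequence of reduced block updates has a unique
solution. This solution also solves the full block problem at the same
node, and all solutions of that problem have the same covariance matrix.
\item[(ii)] Suppose $N<n(G)$, and let $i$ be a node with $n_i>N$. There
is no triple at which the reduced block problem at $i$ has a unique
solution. Moreover, for generic $(B,\Omega)$ and every $Y$, the full
block problem at $i$ has either no solution or infinitely many optimal
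covariance matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:rank}, Theorem~\ref{thm:blocks} applies to the
reduced blocks. There are countably many finite sequences, so one null
set serves for all of them. At a regular update of the reduced block $b$
at $i$, we have $U_b\subseteq U_i$ and $\dim U_b=n_i\ge\dim U_i$. Hence
$U_b=U_i$. By the proof of Lemma~\ref{lem:update}, the update maximizes
$f$ over all of $U_i$, and the maximizer $w$ is unique up to sign. Every
candidate for the full block has $w\in U_i$, and $\pm w$ determines
$\Sigma$ through \eqref{eq:precision}.

(ii) Condition (R1) would require $n_i$ independent vectors in $\R^N$,
which proves the first claim. For generic parameters $\dim U_i=n_i>N$,
so there is a nonzero $x\in U_i$ with $xY=0$. The vectors $w$ of the
candidates for the full block form an open subset of $U_i$. If $w$ is
optimal, then \eqref{eq:f} forces $c(x)=0$, and $w+sx$ is optimal for
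all small $s$. By \eqref{eq:precision}, these vectors give infinitely
many covariance matrices.
\end{proof}

For the original algorithm we obtain the following characterization.

\begin{theorem}
\label{thm:main}
For a mixed graph $G$ and any $N\ge1$, the following statements are
equivalent:
\begin{enumerate}
\item[(a)] The graph satisfies the half-collider condition, and
$N>|\pa(i)|+|\sib(i)|$ for all $i\in V$.
\item[(b)] For generic triples $(Y,B_0,\Omega_0)$, all updates in all
iterations of the BCD algorithm have unique feasible solutions, in
whatever order the nodes are visited.
\item[(c)] For each $i\in V$, there is a triple at which the full block
problem at $i$ has a unique feasible solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:all}(i) shows that (a) implies (b), and (b) clearly
implies (c). Under (c), Lemmas~\ref{lem:update} and~\ref{lem:rank} give
$1+|\pa(i)|+|\sib(i)|\le\min\{N,n_i\}$ for each $i$. This is (a).
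\end{proof}

If $i$ lies in the district $C$, then $U_i$ is contained in the span of
the $e_j$ with $j\in C\cup\pa(C)$. Consequently,
\begin{equation}
\label{eq:compare}
n(G)\;\le\;\mathrm{mlt}_0(G)\;\le\;|V|,
\end{equation}
and the case $N\ge|V|$ of Theorem~\ref{thm:main} recovers Theorem~3 of
\citet{dfw}.

\subsection{A larger class of iterations}

For the rest of this section, fix $G$, $\cB$ and $N$ as in
Theorem~\ref{thm:blocks}. Let $\cB_C$ be the set of blocks in $\cB$ at
nodes of the district $C$. In the limits that we will take, all
parameters of a district may be replaced by a single vector. The
following definition allows for this.

\begin{definition}
A \emph{scheme} $\cS$ consists of a finite-dimensional real vector space
$L$, a subspace $Q$, vectors $e_j\in L$ for $j\in V$, and two disjoint
collections of districts, called \emph{intact} and \emph{collapsed}. The
$e_j$ need not be independent, and not every district of $G$ need occur.
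\begin{itemize}
\item For an intact district $C$, put
$L_C=\linspan(e_j:j\in C\cup\pa(C))$. The quantities in
\eqref{eq:forms}, and the spaces $X_b$ and $U_b$ for $b\in\cB_C$, are
defined as before as functions of $\theta_C$.
\item For a collapsed district $C$, the scheme specifies a subspace
$L_C\subseteq L$ and, for each $b\in\cB_C$, a proper subspace
$X_b\subsetneq L_C$ of dimension $m_b$.
\end{itemize}
We require that
\begin{equation}
\label{eq:count}
\dim L-\dim Q=\sum_{C\text{ intact}}|C|+\#\{\text{collapsed districts}\}.
\end{equation}
\end{definition}

A \emph{state} of $\cS$ assigns parameters $\theta_C$, with
$\Omega_{C,C}$ positive definite, to each intact district and a vector
$\rho_C\in L_C$ to each collapsed district. The vectors $\epsilon_i$ of
the intact districts and the vectors $\rho_C$ are the \emph{rows} of the
state. They are required to form a basis of $L$ modulo $Q$. The scheme
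is \emph{admissible} if it has a state at which all blocks of all intact
districts are nondegenerate. \emph{Data} for a scheme are a linear map
$x\mapsto xY$ from $L$ to $\R^N$.

Updates are defined as follows.
\begin{itemize}
\item For a block at a node $i$ of an intact district, let $c\neq0$
vanish on $Q$ and on all rows other than $\epsilon_i$. If (R1) and (R2)
hold, change $\theta_C$ as in Lemma~\ref{lem:update}.
\item For a block $b$ of a collapsed district $C$, let $c\neq0$ vanish
on $Q$ and on all rows other than $\rho_C$. Take $x_0=\rho_C$, and let
$x_1,\dots,x_m$ be any basis of $X_b$. If (R1) and (R2) hold, replace
$\rho_C$ by $r^+$.
\end{itemize}
In both cases we call the update regular if (R1) and (R2) hold. Its
result is again a state, because
$c(r^+)=\gamma^T\Gamma^{-1}\gamma/a_0\ne0$. Multiplying $x_0$ by a
nonzero scalar does not affect regularity and multiplies $r^+$ by the
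same scalar.

A scheme is \emph{viable} if for every finite sequence of its blocks
there are data and an initial state for which all successive updates are
regular. The original problem is the admissible scheme with $L=\R^V$,
$Q=\{0\}$ and all districts intact. The next lemma, which is the
rationality argument of \citet{dfw}, reduces Theorem~\ref{thm:blocks} to
the viability of this scheme.

\begin{lemma}
\label{lem:generic}
Fix a scheme and a finite sequence of its blocks. There is a polynomial
in the data and the initial state that is nonzero exactly when all
updates are regular. In particular, the set of successful pairs of data
and initial state is open, and if it is nonempty then its complement is
a null set.
\end{lemma}

\begin{proof}
We argue by induction on the length of the sequence. On the set where
the first $s$ updates are regular, \eqref{eq:update} shows that the
current state is a rational function of the initial pair, with
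nonvanishing denominator. We may take $c$ to be a determinant in the
rows and a fixed basis of $Q$. The next update is regular exactly when
the product of $\det\Gamma$ and $(\operatorname{adj}(\Gamma)\gamma)_0$
is nonzero. This product is again such a rational function. Multiply the
polynomial for the first $s$ updates by its numerator.
\end{proof}

\subsection{Limits of iterations}

Let $\lambda\in L\setminus Q$, and choose a decomposition
$L=\R\lambda\oplus L'$. Let $\pi$ be the projection onto $L'$ along
$\lambda$. The map $g_t=\pi+t(\mathrm{id}-\pi)$ fixes $L'$ and sends
$\lambda$ to $t\lambda$. For any subspace $X$, the spaces $g_tX$
converge as $t\to0$ to
\[
X^0=\begin{cases}
X=\R\lambda\oplus\pi X&\text{if }\lambda\in X,\\
\pi X&\text{if }\lambda\notin X,
\end{cases}
\]
in the sense that suitable bases converge to a basis. We call
$X\mapsto X^0$ a \emph{contraction} along $\lambda$. It preserves
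dimensions and inclusions.

Next, let $C$ be an intact district. Call $\theta_C^*$ \emph{singular}
if $\Omega^*_{C,C}$ has the zeros required by $G$, is positive
semidefinite and singular, and becomes positive definite when any one
node is deleted. Its kernel is then spanned by a vector $v$ without zero
entries, and its adjugate is a positive multiple of $vv^T$. The
quantities in \eqref{eq:forms} are smooth near $\theta_C^*$, and
\eqref{eq:adj} still holds. At $\theta_C^*$ it gives
\begin{equation}
\label{eq:relation}
\sigma_i^*=0,\qquad v_ir_i^*=\sum_{j\in C}v_j\epsilon_j^*
\qquad\text{for all } i\in C.
\end{equation}
A \emph{boundary point} is a singular $\theta_C^*$ at which all blocks
in $\cB_C$ are nondegenerate. It is a boundary point \emph{for
$\lambda$} if $v$ can be scaled such that the sum in \eqref{eq:relation}
equals $\lambda$. We then always use this scaling.

\begin{definition}
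\label{def:limit}
Let $\cS$ be a scheme, with $\lambda$ and $\pi$ as above. Let $\cC$ be a
possibly empty collection of intact districts, each with a boundary
point $\theta_C^*$ for $\lambda$. Define $\cS^0$ on the same space $L$
as follows.
\begin{itemize}
\item Replace each $e_j$ by $\pi e_j$, and replace $Q$ by
$\widetilde Q=\pi Q+\linspan(\pi\epsilon_j^*:j\in C,\ C\in\cC)$.
\item For each district that is already collapsed, contract its spaces
$L_C$ and $X_b$.
\item Declare each $C\in\cC$ collapsed. It keeps the space $L_C$ that it
has in $\cS$, and its blocks receive the spaces $\pi X_b(\theta_C^*)$.
\end{itemize}
If $\cS^0$ satisfies \eqref{eq:count}, we call it a \emph{limit} of
$\cS$.
\end{definition}

A limit is a scheme. Indeed, for $C\in\cC$ we have $\lambda\in L_C$, and
nondegeneracy gives $\lambda\notin X_b(\theta_C^*)$. So
$\pi X_b(\theta_C^*)$ is a proper subspace of $L_C$ of dimension $m_b$.
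If $\cC$ is empty, then \eqref{eq:count} holds automatically. Passing to
a limit never increases the dimension of a space $L_C$.

The following three lemmas are proved in Appendix~\ref{app}. The first
transfers successful runs from a limit back to the scheme.

\begin{lemma}
\label{lem:transfer}
If a limit of $\cS$ is viable, then $\cS$ is viable.
\end{lemma}

The second shows that districts can be collapsed in order of decreasing
dimension.

\begin{lemma}
\label{lem:collapse}
Let $\cS$ be admissible, and let $C$ maximize $\dim L_C$ among the
intact districts. Then $\cS$ has an admissible limit with $C\in\cC$. If
$\dim L_C>N$, one can take $\cC=\{C\}$.
\end{lemma}

The third supplies fixed points once all districts are collapsed.

\begin{lemma}
\label{lem:fixed}
Let $Q\subseteq L$ be a subspace, and let $\cX$ be a finite family of
subspaces of $L$, each of dimension at most $N$. Let
$L_1,\dots,L_d\in\cX$, with repetitions allowed. Suppose that some
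choice of one vector from each $L_k$ is a basis of $L$ modulo $Q$. Then
there is a finite composition $X\mapsto\overline X$ of contractions,
each along a vector outside the current image of $Q$, with the following
property. There exist data $Y$ and vectors $\rho_k\in\overline{L_k}$
that form a basis modulo $\overline Q$ and satisfy:
\begin{enumerate}
\item[(i)] The map $x\mapsto xY$ is injective on $\overline X$ for every
$X\in\cX$.
\item[(ii)] We have $\langle\rho_k,x\rangle_Y=c_k(x)$ for all
$x\in\overline{L_k}$. Here $c_1,\dots,c_d$ are the functionals that
vanish on $\overline Q$ and are dual to $\rho_1,\dots,\rho_d$.
\item[(iii)] We have $\rho_k\notin\overline X$ whenever $X\in\cX$ is a
proper subspace of $L_k$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:blocks}}
\label{sec:proof}

By Lemma~\ref{lem:generic}, it suffices to show that every admissible
scheme $\cS$ without collapsed districts is viable. We use induction on
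the number of its districts. With no districts there is nothing to
prove. Otherwise, let $C$ maximize $\dim L_C$.

\smallskip
\emph{Case 1: $\dim L_C>N$.} Lemma~\ref{lem:collapse} gives an
admissible limit $\cS^0$ in which only $C$ is collapsed. The space
$\widetilde Q$ and all rows other than $\rho_C$ lie in $L'$. Deleting
$C$ and replacing $L$ by $L'$ therefore gives an admissible scheme
$\cS'$, which is viable by induction. A state of $\cS^0$ is a state of
$\cS'$ together with a vector $\rho_C\in L_C\setminus L'$.

The two parts of a state evolve independently. For a block outside
$\cB_C$, we have $U_b\subseteq L'$, and $c$ restricts on $L'$ to the
functional used in $\cS'$. For a block in $\cB_C$, the kernel of $c$ is
always $L'$.

Split a given sequence of blocks into its subsequences outside and
inside $\cB_C$. The first has a regular run because $\cS'$ is viable.
For the second, take $\rho_C=\lambda$. Since $m_b\le N-1$, we can choose
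data that map $L'$ into $\R^{N-1}\times\{0\}$, injectively on each $X_b$
with $b\in\cB_C$, and that map $\lambda$ to $(0,\dots,0,1)$. Then (R1)
holds and $u$ is a multiple of $\lambda$. So every update in $\cB_C$ is
regular and leaves $\rho_C$ unchanged. By Lemma~\ref{lem:generic}, a
generic pair of data and initial state of $\cS^0$ succeeds for both
subsequences, and hence for the whole sequence. Thus $\cS^0$ is viable,
and so is $\cS$ by Lemma~\ref{lem:transfer}.

\smallskip
\emph{Case 2: $\dim L_C\le N$.} Apply Lemma~\ref{lem:collapse}
repeatedly until all districts are collapsed. The resulting scheme has a
state, and all its spaces $L_D$ have dimension at most $N$. Apply
Lemma~\ref{lem:fixed} to these spaces, with $\cX$ consisting of all
$L_D$ and all $X_b$. Each contraction in that lemma is a passage to a
limit with $\cC$ empty.

Consider a block $b\in\cB_D$ of the final scheme, at the data and state
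that the lemma provides. By (iii) we have $\rho_D\notin X_b$, so (i)
gives (R1). By (ii) we have $u=\rho_D$. Hence (R2) holds, and the update
leaves the state unchanged. The final scheme is therefore viable.
Finitely many applications of Lemma~\ref{lem:transfer} show that $\cS$
is viable.\qed

\section{Examples}
\label{sec:examples}

\begin{example}
Let $p\ge5$ be odd, and let $V=\mathbb Z/p\mathbb Z$, with edges
$i\to i+1$ and $i\bi i+2$. This graph is cyclic and simple, and it has a
single district. The theorem of \citet{dfw} requires $p$ observations,
and $\mathrm{mlt}_0(G)=p$ as well. By Theorem~\ref{thm:main}, BCD is
generically well-defined if and only if $N\ge4$.

The graph on 100 nodes used in Section~5 of \citet{dfkp} has no
bi-directed edges and has maximum in-degree 3. Its threshold is also 4,
so Theorem~\ref{thm:main} covers the sample sizes of that experiment.
\end{example}

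\begin{example}
Let $V=\{1,2\}$, with edges $1\to2$, $2\to1$ and $1\bi2$.
\citet[Example~4]{dfw} show that the full block problems do not have
unique solutions. Here $h_1=h_2=0$ and $n(G)=2$. By
Theorem~\ref{thm:all}, if $N\ge2$ and $\omega_{12}$ is kept at its
starting value, then generically every update is unique and solves the
full block problem.
\end{example}

The last example shows that a fixed-point argument alone cannot prove
Theorem~\ref{thm:main}. It also shows that genericity of the starting
value matters.

\begin{example}
\label{ex:star}
Let $d\ge3$. Take nodes $0,1,\dots,d$ and a set $P$ of $d-1$ further
nodes, with edges $0\bi j$ and $p\to j$ for $1\le j\le d$ and $p\in P$.
The graph is simple and acyclic, and $n(G)=d+1$. Suppose that
\[
d+1\le N\le2d-2 .
\]
The space $U_0$ has the two bases $\epsilon_0,\dots,\epsilon_d$ and
$r_0,\dots,r_d$. At a node $j\in\{1,\dots,d\}$, the functional $c$
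vanishes on $e_p=\epsilon_p$ for $p\in P$. A regular update at $j$ thus
requires the submatrix $Y_P$ to have rank $d-1$, and it makes $r_jY$
orthogonal to the rows of $Y_P$.

First, there is no triple at which all updates are regular and leave the
parameters unchanged. At such a triple, $r_1Y,\dots,r_dY$ would lie in a
space of dimension $N-d+1<d$. This contradicts (R1) at node $0$.

Second, start with a diagonal $\Omega_0$, and visit the nodes in the
order $1,\dots,d,0$. Suppose the first $d$ updates are regular. Let
$\Pi$ be the orthogonal projection onto the row space of $Y_P$. When
node $j$ is visited, $z^j_0$ is a combination of
$\epsilon_0,\dots,\epsilon_{j-1}$. After its update,
$\Pi(\epsilon_jY)=\omega_{j0}\Pi(z^j_0Y)$. By induction, each
$\Pi(\epsilon_jY)$ is a multiple of $\Pi(e_0Y)$. So
$\epsilon_0Y,\dots,\epsilon_dY$ span a space of dimension at most
$N-d+2\le d$, and (R1) fails at node $0$. This run therefore breaks down
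for every data matrix, although a generic run never does.
\end{example}

\section{Discussion}
\label{sec:discussion}

We have determined, for every mixed graph, the sample size from which on
block-coordinate descent is generically well-defined. It is the sample
size needed for the most demanding single update. By \eqref{eq:compare},
the algorithm with reduced blocks is generically well-defined whenever
the likelihood is almost surely bounded. The conclusions hold with
probability one if the data and the starting value have a joint density.
For continuously distributed data, this covers any data-dependent
starting value after a small continuous random perturbation.
Example~\ref{ex:star} shows that such a perturbation can be necessary.

Like the theorem that they extend, our results concern the existence and
uniqueness of the iterates. They do not assert convergence. If
$n(G)\le N<\mathrm{mlt}_0(G)$, the likelihood is almost surely unbounded
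\citep[Theorem~2]{dfkp}, so the algorithm can at best find a local
maximum. Our proof also gives no bounds on the conditioning of the
updates.

\appendix

\section{Proofs of claims in Section~\ref{sec:main}}
\label{app}

\subsection{Boundary points}

Covariance matrices that approach a singular matrix whose kernel vector
has no zero entries were used by \citet{dfkp} to prove unboundedness of
the likelihood. We need two facts about them. For a node $i$ in an
intact district $C$, let $\Theta_{C,i}$ be the set of values of all
coordinates of $\theta_C$ other than $\omega_{ii}$ for which
$\Omega_{C\setminus\{i\},C\setminus\{i\}}$ is positive definite. This is
an open set. To \emph{complete} a point of $\Theta_{C,i}$ means to
choose $\omega_{ii}$ such that $\sigma_i=0$.

\begin{lemma}
\label{lem:boundary}
Let $C$ be an intact district of a scheme.
\begin{enumerate}
\item[(i)] If the scheme is admissible and $i\in C$, then the completion
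of a generic point of $\Theta_{C,i}$ is a boundary point.
\item[(ii)] Let $\theta_C^*$ be a boundary point for $\lambda$, with
kernel vector $v$. For all sufficiently small $\mu\in L_C$ there is a
boundary point $\theta_C(\mu)$ for $\lambda+\mu$, with kernel vector
$v(\mu)$. Both depend smoothly on $\mu$, and they equal $\theta_C^*$ and
$v$ at $\mu=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Singular parameters exist, because we may take $\Omega_{C,C}$ to be
the Laplacian matrix of the connected bi-directed graph on $C$. Every
completed matrix is positive semidefinite of corank one. It yields a
singular parameter exactly when all its principal minors of order
$|C|-1$ are nonzero. These minors are rational functions on
$\Theta_{C,i}$. Hence dropping $\omega_{ii}$ is a homeomorphism from the
set of singular parameters onto an open subset of $\Theta_{C,i}$ whose
complement is a null set.

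Nondegeneracy of a block at $i$ does not depend on $\omega_{ii}$. By
admissibility it holds on an open dense subset of $\Theta_{C,i}$, and so
on an open dense subset of the singular parameters. Intersecting these
sets over all blocks at all nodes of $C$ shows that boundary points
exist. For any fixed $i$, the boundary points are described in
$\Theta_{C,i}$ by the nonvanishing of finitely many rational functions,
namely the above minors and Gram determinants. None of these vanishes
identically, which proves (i).

(ii) Write
$\mu=\sum_{j\in C}\big(\xi_je_j-\sum_{p\in\pa(j)}\xi_{jp}e_p\big)$, with
coefficients that depend linearly on $\mu$. Put
\[
v_j(\mu)=v_j+\xi_j,\qquad
\beta_{jp}(\mu)=\frac{v_j\beta_{jp}^*+\xi_{jp}}{v_j(\mu)},\qquad
\Omega_{C,C}(\mu)=\Delta\,\Omega^*_{C,C}\,\Delta,
\]
where $\Delta$ is diagonal with entries $v_j/v_j(\mu)$. This parameter
is singular with kernel vector $v(\mu)$, and
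$\sum_jv_j(\mu)\epsilon_j(\mu)=\lambda+\mu$. Nondegeneracy persists for
small $\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $\cS^0$ be a viable limit of $\cS$. For $t>0$, let $\cS_t$ be
obtained by applying $g_t$ to all vectors and subspaces that define
$\cS$. Since $g_t$ is invertible, a regular run of $\cS_t$ with data $Y$
gives a regular run of $\cS$ with data $x\mapsto(g_tx)Y$. Fix a finite
sequence of blocks and a regular run of $\cS^0$ along it, with data $Y$.
We construct a regular run of $\cS_t$ with the same data, for small $t$.
Superscripts $t$ mark quantities computed in $\cS_t$.

Consider a family $s_t$ of assignments of parameters $\theta_D^t$, with
$\Omega^t_{D,D}$ positive definite, to the intact districts of $\cS_t$
and of vectors $\rho_D^t\in g_tL_D$ to its collapsed districts. Say that
$s_t$ \emph{tracks} a state $s$ of $\cS^0$ if the following hold as
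$t\to0$:
\begin{itemize}
\item[(T1)] For $D\notin\cC$, we have $\theta_D^t\to\theta_D$ if $D$ is
intact, and $\rho_D^t\to\rho_D$ if $D$ is collapsed.
\item[(T2)] For $C\in\cC$, we have $\theta_C^t\to\theta_C^*$,
$\det\Omega_{C,C}^t=O(t^2)$, and $t^{-1}v_ir_i^t\to\rho_C$ for all
$i\in C$.
\end{itemize}
Given the first two conditions in (T2), it is enough to check the third
for one $i\in C$. Indeed, in \eqref{eq:adj} we then have
$\sigma_j^t=O(t^2)$, $z_j^{i,t}=O(1)$ and
$M_{ij}^t/M_{jj}^t\to v_i/v_j$. So $t^{-1}v_jr_j^t$ has the same limit
as $t^{-1}v_ir_i^t$.

\smallskip
\emph{(a) The initial state can be tracked.} By Lemma~\ref{lem:generic},
we may perturb the initial state so that $\rho_C\notin L'$ for all
$C\in\cC$. After rescaling, $\rho_C=\lambda+\mu_C$ with
$\mu_C\in L_C\cap L'$. Let $\theta_C^t$ be the point $\theta_C(t\mu_C)$
from Lemma~\ref{lem:boundary}(ii), with $t^2I$ added to its covariance
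matrix. This matrix is positive definite and has determinant $O(t^2)$.
By \eqref{eq:relation} and smoothness, the residual computed in $\cS$
satisfies
\[
v_i(t\mu_C)\,r_i(\theta_C^t)=\lambda+t\mu_C+O(t^2).
\]
Applying $g_t$ turns the right-hand side into $t\rho_C+O(t^2)$, which
proves (T2). For the other intact districts, take $\theta_D^t=\theta_D$.
For a district that is collapsed in $\cS$, the vector $\rho_D\in L_D^0$
is a limit of vectors $\rho_D^t\in g_tL_D$.

\smallskip
\emph{(b) A tracking family consists of states for small $t$.} For each
$C\in\cC$, pick any node $i_C\in C$ and replace the row
$\epsilon_{i_C}^t$ by $t^{-1}v_{i_C}r_{i_C}^t$. This does not change the
span of the rows of $C$. Add the image under $g_t$ of a fixed basis of
$Q$. By \eqref{eq:count}, the resulting list has $\dim L$ vectors. They
converge to the rows of $s$, a basis of $\pi Q$, and the vectors
$\pi\epsilon_j^*$ with $j\in C\setminus\{i_C\}$ and $C\in\cC$. The last
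two groups span $\widetilde Q$, because
$\sum_{j\in C}v_j\pi\epsilon_j^*=\pi\lambda=0$. So the limiting list
spans $L$ and is a basis. The list is then a basis for small $t$ as
well, and its dual basis converges.

\smallskip
\emph{(c) A regular update preserves tracking.} Suppose $s_t$ tracks
$s$, and the update of a block $b$ at a node $i\in D$ is regular at $s$.
If $D\in\cC$, choose $i_D=i$ in (b), and use $x_0^t=t^{-1}v_ir_i^t$ in
place of $r_i^t$. This rescaling does not affect regularity.

In all cases $x_0^t$ converges to the vector $x_0$ of the update in
$\cS^0$. The functional $c^t$ can be taken from the dual basis in (b),
so it converges to the functional $c$ of that update. The covariates
converge to those of the update in $\cS^0$ if $D$ remains intact, and to
a basis of $\pi X_b(\theta_D^*)$ if $D\in\cC$. If $D$ is collapsed in
$\cS$, choose bases of $g_tX_b$ that converge to a basis of $X_b^0$.
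Hence $\Gamma^t\to\Gamma$ and $\gamma^t\to\gamma$. The update in $\cS_t$
is therefore regular for small $t$, and the ratios $a_l^t/a_0^t$
converge.

If $D\notin\cC$, this proves (T1) for the updated family. If $D\in\cC$,
the new residual $r_i^{t,+}$ satisfies
\[
t^{-1}v_ir_i^{t,+}
=t^{-1}v_ir_i^t+\sum_{l=1}^{m_b}\frac{a_l^t}{a_0^t}\,x_l^t
\;\longrightarrow\;\rho_D^+,
\]
where $\rho_D^+$ is the result of the update in $\cS^0$. So the edge
coefficients change by $O(t)$, and the new value of $\sigma_i$ is
$\|r_i^{t,+}\|_Y^2=O(t^2)$. Since $\sigma_i^*=0$, the updated parameters
still converge to $\theta_D^*$. By \eqref{eq:adj}, the determinant of
the updated matrix $\Omega_{D,D}^t$ is $O(t^2)$. Thus (T2) holds after
the update. The other districts are unchanged.

Applying (c) to the finitely many blocks of the sequence completes the
proof.\qed

\subsection{Proof of Lemma~\ref{lem:collapse}}

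Choose a state at which all blocks of intact districts are
nondegenerate, and fix $i\in C$. By Lemma~\ref{lem:boundary}(i), we may
assume after a small perturbation that resetting $\omega_{ii}$ turns
$\theta_C$ into a boundary point, for some vector $\lambda_0\in L_C$.
Resetting $\omega_{ii}$ does not change the rows.

Draw $\lambda$ uniformly from a small ball around $\lambda_0$ in $L_C$.
Let $\theta_C^*$ be the boundary point for $\lambda$ given by
Lemma~\ref{lem:boundary}(ii). Independently, redraw $\theta_D$ for each
other intact district $D$ uniformly from a small ball around its current
value. If the balls are small enough, all blocks remain nondegenerate,
and the vectors $\epsilon_j^*$, $j\in C$, together with the other rows,
remain a basis modulo $Q$. Since $v_i\ne0$, we may exchange
$\epsilon_i^*$ for $\lambda$ in this basis. In particular,
$\lambda\notin Q$. Choose any complement $L'$ of $\R\lambda$. Then
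\begin{equation}
\label{eq:basis}
\lambda,\qquad(\pi\epsilon_j^*)_{j\in C\setminus\{i\}},\qquad
\text{and the images under $\pi$ of the rows outside $C$}
\end{equation}
form a basis of $L$ modulo $\pi Q$.

Call an intact district $D\ne C$ \emph{tied} if $L_D=L_C$ and some
$b\in\cB_D$ has $m_b+1=\dim L_C$. Let $\cC$ consist of $C$ and the tied
districts. Since $m_b+1\le N$, no district is tied if $\dim L_C>N$.

Suppose $D\ne C$ is intact and not tied, and let $b\in\cB_D$. Then $U_b$
does not contain $L_C$. Otherwise $L_C\subseteq U_b\subseteq L_D$, and
maximality of $\dim L_C$ would force equality throughout, so that $D$
would be tied. As $\lambda$ is independent of $\theta_D$, we have
$\lambda\notin U_b$ almost surely. Then $\pi$ is injective on $U_b$, and
$b$ stays nondegenerate when each $e_j$ is replaced by $\pi e_j$.

Suppose $D$ is tied through a block $b$ at a node $k$. The residual
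$r_k$ and the covariates $x_1,\dots,x_{m_b}$ form a basis of $L_C$.
Almost surely, we can write
\[
\lambda=\kappa\Big(r_k-\sum_{l=1}^{m_b}\delta_lx_l\Big)
\qquad\text{with }\kappa\ne0 .
\]
Conditionally on $\theta_D$, the vector $\delta$ has a density. Add
$\delta$ to the edge coefficients of $b$, and reset $\omega_{kk}$ such
that $\sigma_k=0$. Call the result $\theta_D^*$. Its coordinates in
$\Theta_{D,k}$ have a joint density, because the unchanged coordinates
have a density and the changed ones have a conditional density given
them. By Lemma~\ref{lem:boundary}(i), $\theta_D^*$ is almost surely a
boundary point. It is a boundary point for $\lambda$, because
$\kappa r_k^*=\lambda$. Moreover, $\epsilon_j^*=\epsilon_j$ for
$j\in D\setminus\{k\}$, so \eqref{eq:relation} gives
\[
\linspan(\pi\epsilon_j^*:j\in D)
=\linspan(\pi\epsilon_j:j\in D\setminus\{k\}).
\]

Fix a draw for which all these almost sure events occur, and form
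$\cS^0$ as in Definition~\ref{def:limit}. Define an assignment for
$\cS^0$ as follows. Put $\rho_C=\lambda$. For a tied district $D$, put
$\rho_D=\pi\epsilon_k$, where $\epsilon_k$ is computed at $\theta_D$.
This vector lies in $L_D$ because $\lambda\in L_D$. For a previously
collapsed district, use $\pi\rho_D\in L_D^0$. For the remaining intact
districts, keep $\theta_D$.

The rows of this assignment are distinct members of the basis
\eqref{eq:basis}. The other members of that basis, together with
$\pi Q$, span $\widetilde Q$. So the rows form a basis modulo
$\widetilde Q$. This proves \eqref{eq:count} for $\cS^0$ and shows that
the assignment is a state. All blocks of intact districts are
nondegenerate at this state, so $\cS^0$ is admissible.\qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

We use induction on $d$. If $d=0$, no contraction is needed, and generic
data satisfy (i).

Let $d\ge1$. Choose a space $W$ that is maximal under inclusion among
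$L_1,\dots,L_d$. Relabel so that $L_1=\dots=L_q=W$ and
$L_k\not\supseteq W$ for $k>q$. Take vectors $u_k\in L_k$ that form a
basis modulo $Q$. After perturbing $u_1$ within $W$, we may assume that
$\lambda=u_1$ lies in no $X\in\cX$ with $X\not\supseteq W$. Contract
along $\lambda$, using any complement $L'$. Then $Q$ becomes $\pi Q$. A
space $X\in\cX$ becomes $\R\lambda\oplus\pi X$ if $X\supseteq W$, and it
becomes $\pi X$ otherwise.

The vectors $\pi u_2,\dots,\pi u_d$ form a basis of $L'$ modulo $\pi Q$.
Apply the induction hypothesis in $L'$ to $\pi Q$, the family
$\{\pi X:X\in\cX\}$, and the spaces $\pi L_2,\dots,\pi L_d$. It gives
contractions of $L'$, data $Y'$ on $L'$, and vectors
$\rho_2',\dots,\rho_d'$ with dual functionals $c_2',\dots,c_d'$. Extend
each of these contractions to $L$ by adding $\R\lambda$ to the
complement that defines it. Composing them with the first contraction,
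we obtain $\overline Q=\overline{\pi Q}$ and, for $X\in\cX$,
\begin{equation}
\label{eq:bar}
\overline X=\begin{cases}
\R\lambda\oplus\overline{\pi X}&\text{if }X\supseteq W,\\
\overline{\pi X}&\text{otherwise.}
\end{cases}
\end{equation}
The bars on the right-hand sides refer to the contractions of $L'$.

We now extend $Y'$ to $L$. Let $A\subseteq\R^N$ be the image of
$\overline{\pi W}$ under $Y'$. For $X\in\cX$ with $X\supseteq W$, let
$A_X$ be the image of $\overline{\pi X}$. Then $A\subseteq A_X$ and
$\dim A_X\le N-1$. Hence $A_X$ does not contain $A^\perp$. A real vector
space is not a finite union of proper subspaces, so some vector in
$A^\perp$ lies outside all $A_X$. Define $\lambda Y$ to be such a
vector, scaled so that $\|\lambda\|_Y=1$. By \eqref{eq:bar}, property
(i) holds.

Put $\rho_1'=\lambda$, and let $c_1'$ vanish on $L'$ with
$c_1'(\lambda)=1$. Extend $c_2',\dots,c_d'$ to $L$ by $c_k'(\lambda)=0$.
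Then $\rho_1',\dots,\rho_d'$ form a basis modulo $\overline Q$, with
dual functionals $c_1',\dots,c_d'$. These vectors satisfy (ii). For
$k>q$ this is the induction hypothesis, since
$\overline{L_k}\subseteq L'$. For $k\le q$ it follows from the induction
hypothesis and the fact that $\lambda$ is a unit vector orthogonal to
$\overline{\pi W}$ with respect to $\langle\cdot,\cdot\rangle_Y$.

Finally, choose an orthogonal $q\times q$ matrix $O$ whose first column
has no zero entry. Put
\[
\rho_k=\sum_{l=1}^qO_{kl}\,\rho_l'\quad(k\le q),\qquad
\rho_k=\rho_k'\quad(k>q).
\]
The dual functionals are $c_k=\sum_{l\le q}O_{kl}c_l'$ for $k\le q$, and
$c_k=c_k'$ for $k>q$. Since $\overline{L_1}=\dots=\overline{L_q}$, we
still have $\rho_k\in\overline{L_k}$, and (ii) is preserved.

To check (iii), let $X\in\cX$ be a proper subspace of $L_k$. If
$k\le q$, then $\overline X\subseteq L'$ by \eqref{eq:bar}, whereas
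$\rho_k\notin L'$ because $O_{k1}\ne0$. If $k>q$, then $\pi$ is
injective on $L_k$, so $\pi X$ is a proper subspace of $\pi L_k$. The
induction hypothesis then gives
$\rho_k\notin\overline{\pi X}=\overline X$.\qed

\end{document}
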